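\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bz}{\mathbf z}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{Minimax estimation of the quadratic entropy of long memory linear processes with infinite variance under higher order conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
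\maketitle

\begin{abstract}
Consider a linear process with marginal density $f$, innovations of tail index $\alpha\in(0,2)$ and coefficients of order $i^{-\beta}$, where $1<\alpha\beta<2$. The kernel estimator of $\int_\R f^2(x)\,dx$ has stable fluctuations of order $n^{-(\alpha\beta-1)/(\alpha\beta)}$. We show how to remove them under higher order conditions. We assume that the coefficients are nonzero and eventually decrease regularly, that the characteristic function of the innovations is smooth away from zero, and that both have power expansions up to an order $\nu>0$, with unknown exponents and constants. The minimax rate in probability is then exactly
\[
n^{-(\alpha\beta-1+\nu)/(\alpha\beta+2\nu)},
\]
and a single data-driven estimator attains it up to a factor $n^{o(1)}$. If the modulus of the characteristic function is monotone, the same rate is attained, up to $n^{o(1)}$, for a translate of $f$ in the uniform norm. If moreover the expansions hold to all orders, the Shannon entropy and the R\'enyi entropies of order greater than one can be estimated at the rate $n^{-1/2+\eta}$ for every $\eta>0$. This covers fractional ARIMA processes with nonzero coefficients and strictly stable or Student innovations, throughout the region $1<\alpha\beta<2$.
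\end{abstract}

\section{Introduction}

Suppose that we observe $X_1,\dots,X_n$ from the linear process
\begin{equation}\label{X}
X_t=\sum_{i=0}^\infty a_i\varepsilon_{t-i}.
\end{equation}
The innovations $\varepsilon_i$ are i.i.d.\ with tail index $\alpha\in(0,2)$, and $a_i\sim c_0i^{-\beta}$ with $c_0>0$. We work in the long memory region $1<\alpha\beta<2$. Write $f$ for the density of $X_t$. The quantities to be estimated are
\[
\theta=\int_\R f^2(x)\,dx,\qquad R(f)=-\ln\theta,\qquad S(f)=-\int_\R f(x)\ln f(x)\,dx,
\]
that is, the quadratic functional, the quadratic R\'enyi entropy and the Shannon entropy.

The usual estimator of $\theta$ is
\[
T_n(h_n)=\frac{2}{n(n-1)h_n}\sum_{1\le j<i\le n}K\Big(\frac{X_i-X_j}{h_n}\Big).
\]
Under short memory and mild smoothness it is $\sqrt n$-consistent and asymptotically normal, see Sang, Sang and Xu \cite{SSX} and Xiong and Xu \cite{XX}. In \cite{LX}, Liu and Xu treated the region $1<\alpha\beta<2$. They reduced $T_n(h_n)$ to the average of the $f(X_i)$ and applied the limit theorems of \cite{KS,Su,Ho}. For $\beta>1$ they obtained an $\alpha\beta$-stable limit at the rate $n^{-(\alpha\beta-1)/(\alpha\beta)}$. For $\beta<1$ the limit in \cite[Theorem 2.2(1)]{LX} contains the factor $\int f\,df=0$, and Theorem 1.3 of Liu, Xiong and Xu \cite{LXX} shows that the correct rate is again $n^{-(\alpha\beta-1)/(\alpha\beta)}$. Partial sums in the critical regions are studied in \cite{XXY}. In \cite{FS}, Fortune and Sang estimated $S(f)$ under short memory and finite variance, and left long memory as a question.

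The exponent $(\alpha\beta-1)/(\alpha\beta)$ tends to zero as $\alpha\beta\downarrow1$, and the loss of accuracy is visible in the simulations of \cite{LX}. In this paper we ask whether, for the models in common use, this loss is forced by the data. It is not. Suppose that the coefficients are nonzero and eventually decrease regularly, and that they and the characteristic function of the innovations have expansions of order $\nu>0$, in the sense of ({\bf A1})--({\bf A3}) below. We prove that the minimax rate for $\theta$ is $n^{-r}$, where
\begin{equation}\label{r}
r=\frac{\alpha\beta-1+\nu}{\alpha\beta+2\nu}=\frac12-\frac{2-\alpha\beta}{2(\alpha\beta+2\nu)}.
\end{equation}
This exceeds the exponent of the kernel estimator for every $\nu>0$, and it tends to $1/2$ as $\nu\to\infty$. In the model simulated in \cite{LX}, and in the fractional ARIMA models of Section 3, every $\nu$ is allowed. There $\theta$, a translate of $f$, and $S(f)$ can all be estimated at a nearly parametric rate, however close $\alpha\beta$ is to $1$. In contrast with the root-$n$ density estimators of Schick and Wefelmeyer \cite{SW} for weakly dependent processes, we use no residuals and do not need invertibility.

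The main tool is a multiplicative reduction principle, Lemma \ref{lem2}. It says that the empirical characteristic function of $(X_t,X_{t+k},X_{t+2k})$ equals the true one times a random factor, up to an error of order $(k^{2-\alpha\beta}/n)^{1/2}$, provided that the sum of the three frequencies stays away from zero. The factor carries the slow fluctuations, and it depends on the frequencies only through their sum. It therefore cancels in suitable ratios. What remains is the bias due to dependence at lag $k$, which we remove by extrapolating from a few moderate lags to $k=\infty$.

Several ingredients have known antecedents. Peng \cite{Pe} used tail extrapolation to estimate the mean of an i.i.d.\ sample with infinite variance. Increments are a classical way to weaken long memory, see Istas and Lang \cite{IL}. The leading term of the bias is a codifference, as studied by Kokoszka and Taqqu \cite{KT}. Our extrapolation is a variant of the Aitken--Shanks transformation \cite{Sh}, analysed through unknown annihilating filters in the spirit of Goldenshluger and Nemirovski \cite{GN}. The recovery of $f$ up to translation follows the idea of Kotlarski \cite{Ko} for repeated measurements, and the lag is selected by Lepski's method \cite{Le}. The lower bound perturbs the tail of the innovations, as in Hall and Welsh \cite{HW}. Here it needs an additional argument, because the sample depends on infinitely many innovations.

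We write $\iota=\sqrt{-1}$, and $\phi$ and $\phi_\varepsilon$ for the characteristic functions of $X_0$ and $\varepsilon_0$. The letters $c$ and $C$ stand for positive constants that may vary between occurrences. Unless stated otherwise, they depend only on the parameters $(\alpha,\beta,\nu,L)$ of the class defined in Section 2. We set $a_i=0$ for $i<0$, and a ratio with zero denominator is read as $0$.

Section 2 describes the estimator and states the theorems. Section 3 verifies the assumptions in examples. The proofs occupy Section 4.

\section{Main Results}

Fix $0<\alpha<2$, $1<\alpha\beta<2$, $\nu>0$ and an integer $L\ge2$. Put
\[
\kappa=\alpha\beta-1\in(0,1),\qquad s=\kappa+\nu,\qquad p_\nu=\lfloor s/\beta\rfloor+1 .
\]
We will often use that $\beta>(1+\kappa)/2>\kappa$ and $p_\nu\beta>s$. Let $\cP=\cP(\alpha,\beta,\nu,L)$ be the class of processes \eqref{X} that satisfy the following assumptions.

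\begin{enumerate}
\item[({\bf A1})] $L^{-1}\le(1+i)^\beta|a_i|\le L$ for $i\ge0$, and $L^{-1}\le i^{\beta+1}(a_i-a_{i+1})\le L$ for $i\ge L$.

\item[({\bf A2})] There are real $c_0,\dots,c_L$ with $|c_j|\le L$, and exponents $\beta_0=\beta$ and $\beta_1,\dots,\beta_L\in[\beta+L^{-1},\beta+L]$, such that
\[
\Big|a_i-\sum_{j=0}^Lc_ji^{-\beta_j}\Big|\le Li^{-\beta-\nu},\qquad i\ge1.
\]

\item[({\bf A3})] The function $\phi_\varepsilon$ has $p_\nu$ continuous derivatives on $(0,\infty)$, and they are bounded by $L$ on $[1,\infty)$. There are complex $c'_0,\dots,c'_L$ with $|c'_j|\le L$ and $\re c'_0\ge L^{-1}$, and exponents $\alpha_0=\alpha$ and $\alpha_1,\dots,\alpha_L\in[\alpha+L^{-1},\alpha+L]$, such that for $0<x\le1$ and $0\le p\le p_\nu$,
\[
\phi_\varepsilon(x)=1-\sum_{j=0}^Lc'_jx^{\alpha_j}+\rho(x),\qquad |x^p\rho^{(p)}(x)|\le Lx^{\alpha+\nu/\beta}.
\]
\end{enumerate}

The constants, the higher exponents and the remainders in ({\bf A2}) and ({\bf A3}) are unknown and vary over $\cP$. The two remainders are matched, since an innovation of size $i^\beta$ affects about $i$ observations. Assumption ({\bf A3}) is a Fourier form of the higher order tail conditions of extreme value theory. It forces $\E\varepsilon_0=0$ when $\alpha>1$, and it excludes the logarithmic term caused by unbalanced tails when $\alpha=1$. By Lemma \ref{lem1}, the series \eqref{X} converges and $f$ is bounded and smooth. The innovations need not have a density.

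The next assumption is not needed for $\theta$. We use it for $f$ and for the other entropies.
\begin{enumerate}
\item[({\bf A4})] $|\phi_\varepsilon|$ is nonincreasing on $[0,\infty)$.
\end{enumerate}

We now define the estimator. Let $N=\lfloor n/2\rfloor$. For $1\le k\le n/4$ and $\bu=(u_0,u_1,u_2)\in\R^3$, set
\[
\Psi_{n,k}(\bu)=\frac1N\sum_{t=1}^Ne^{\iota(u_0X_t+u_1X_{t+k}+u_2X_{t+2k})},\qquad
\Psi_k(\bu)=\E\Psi_{n,k}(\bu),\qquad
\phi_n(u)=\frac1N\sum_{t=1}^Ne^{\iota uX_t}.
\]
For $J\ge2$, let $\mathcal Q_J$ be the set of monic polynomials of degree $J$ with all roots in $[0,1-1/J]$. Let $D$ be the shift $(Dy)_j=y_{j+1}$. Given $y=(y_0,\dots,y_{2J})\in\mathbb C^{2J+1}$, minimize
\begin{equation}\label{crit}
\max_{0\le j\le J}\big|(Q(D)y)_j-Q(1)z\big|
\end{equation}
over $(z,Q)\in\mathbb C\times\mathcal Q_J$, and let $\cE_J(y)$ be the $z$-component of a minimizer. Since $\mathcal Q_J$ is compact and $Q(1)\ge J^{-J}$, a minimizer exists and can be chosen as a Borel function of $y$. For an integer $m\ge1$ with $4^Jm\le n/4$ and for $0<\mu\le1/2$, define
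\[
\Psi^*_m(\bu)=\cE_J\big(\Psi_{n,m}(\bu),\Psi_{n,2m}(\bu),\Psi_{n,4m}(\bu),\dots,\Psi_{n,2^{2J}m}(\bu)\big)
\]
and
\begin{equation}\label{est}
\widehat\theta_m=\frac1\pi\re\int_0^{\Lambda}\frac{\Psi^*_m(\mu,\lambda,-\lambda)}{\phi_n(\mu)}\,d\lambda,\qquad \Lambda=e^{\sqrt{\ln n}}.
\end{equation}
Without the extrapolation, \eqref{est} would be a kernel estimator with bandwidth $1/\Lambda$, based on the differences $X_{t+k}-X_{t+2k}$ at a single lag and with weights $e^{\iota\mu X_t}$.

Our first theorem gives the minimax rate. Recall $r$ from \eqref{r}.

\begin{theorem}\label{thm1}
Let $0<\alpha<2$, $1<\alpha\beta<2$, $\nu>0$ and $\cP=\cP(\alpha,\beta,\nu,L)$.
\begin{enumerate}
\item[(1)] There are $J$, $\mu$ and $C$, depending only on $(\alpha,\beta,\nu,L)$, such that for $m=\lceil n^{1/(\alpha\beta+2\nu)}\rceil$ and all $x>0$,
\[
\limsup_{n\to\infty}\ \sup_{\cP}\ \PP\big(|\widehat\theta_m-\theta|>xn^{-r}\big)\le C/x .
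\]
\item[(2)] If $L$ is large enough in terms of $(\alpha,\beta,\nu)$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\theta_n}\ \sup_{\cP}\ \PP\big(|\theta_n-\theta|\ge cn^{-r}\big)\ge1/3,
\]
where $\theta_n$ ranges over all estimators based on $X_1,\dots,X_n$. This remains true on the subclass where $a_0=1$, $a_i=i^{-\beta}$ for $i\ge1$, and the innovations are symmetric and satisfy ({\bf A4}).
\end{enumerate}
\end{theorem}

The exponent $r$ can be attained without knowing the class.

\begin{theorem}\label{thm2}
There are estimators $\widetilde\theta_n$ and $\widetilde f_n$, depending on $X_1,\dots,X_n$ only, such that the following holds for every class $\cP=\cP(\alpha,\beta,\nu,L)$ as above and every $\eta>0$.
\begin{enumerate}
\item[(1)] $\PP\big(|\widetilde\theta_n-\theta|>n^{-r+\eta}\big)\to0$, uniformly over $\cP$.
\item[(2)] Uniformly over the processes in $\cP$ that satisfy ({\bf A4}),
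\[
\PP\Big(\sup_{x\in\R}|\widetilde f_n(x)-f(x+\xi_n)|>n^{-r+\eta}\Big)\to0,\qquad\text{where } \xi_n=(\ln n)\arg\phi(1/\ln n).
\]
If the innovations are symmetric, then $\xi_n=0$ for large $n$.
\end{enumerate}
\end{theorem}

We say that a process has \emph{expansions of all orders} if, for every $\nu>0$, it belongs to $\cP(\alpha,\beta,\nu,L)$ for some $L$.

\begin{theorem}\label{thm3}
Let $\eta>0$, and let $H(t)=-t\ln t$ or $H(t)=t^q$ with $q>1$. There is an estimator $\widetilde H_n$, depending only on $\eta$, $H$ and the data, with the following property. For every process with $0<\alpha<2$, $1<\alpha\beta<2$ and expansions of all orders,
\[
\widetilde\theta_n-\theta=O_\PP(n^{-1/2+\eta}),
\]
and if ({\bf A4}) also holds, then
\[
\widetilde H_n-\int_\R H(f(x))\,dx=O_\PP(n^{-1/2+\eta}).
\]
\end{theorem}

\begin{remark}
On $\cP$, the functional $\theta$ is bounded and bounded away from zero, so the rates for $\theta$ are also the rates for $R(f)$. The exponent $r$ in Theorem \ref{thm2}(2) cannot be increased when $L$ is large. Indeed, the two symmetric densities used for Theorem \ref{thm1}(2) satisfy $2\|f_1-f_0\|_\infty\ge|\int f_1^2-\int f_0^2|\ge cn^{-r}$.
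\end{remark}

\begin{remark}
Our assumptions on the coefficients and on the tails are stronger than the first order assumptions of \cite{LX}, and we claim no improvement under the latter alone. The theorems concern rates. They give no limit distribution, and the constants in our bounds grow quickly with $\nu$.
\end{remark}

\section{Examples}

The following coefficient sequences satisfy ({\bf A1}) and ({\bf A2}) for every $\nu$, with $L$ depending on $\nu$.
\begin{itemize}
\item[(i)] $a_0=1$ and $a_i=i^{-\beta}$ for $i\ge1$.
\item[(ii)] Fractional ARIMA coefficients, given by $\sum a_iz^i=(1-z)^{\beta-1}\Theta(z)/\Phi(z)$, provided that no $a_i$ vanishes. Here $\beta$ is not an integer, and $\Theta$ and $\Phi$ are real polynomials with $\Theta(1)\ne0$ and $\Phi(z)\neq0$ for $|z|\le1$. Darboux's method gives a full asymptotic expansion $a_i\sim\sum_{j\ge0}c_ji^{-\beta-j}$ with $c_0\ne0$. If $c_0<0$, change the signs of all $a_i$ and $\varepsilon_i$. The polynomial $\Theta$ may have zeros in the unit disc.
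\end{itemize}
The following innovation laws satisfy ({\bf A3}) for every $\nu$, and also ({\bf A4}). The formulas are for $x>0$.
\begin{itemize}
\item[(iii)] Strictly $\alpha$-stable laws, for which $\phi_\varepsilon(x)=\exp(-c_0'x^\alpha)$ with $\re c_0'>0$.
\item[(iv)] Student's law with $\alpha$ degrees of freedom. Here $\phi_\varepsilon(x)$ is a multiple of $x^{\alpha/2}K_{\alpha/2}(\sqrt\alpha\,x)$, where $K_{\alpha/2}$ is the modified Bessel function. This function is positive and decreasing, and its derivatives decay exponentially. It has the form $F_1(x^2)-x^\alpha F_2(x^2)$ with $F_1,F_2$ entire and $F_2(0)>0$.
\item[(v)] The Pareto law with density $\alpha(1+y)^{-1-\alpha}$ on $(0,\infty)$, with $\alpha\ne1$, centered if $\alpha>1$. Before centering,
\[
\phi_\varepsilon(x)=\iota\alpha\int_0^\infty e^{-xy}(1+\iota y)^{-1-\alpha}dy=F(x)-\Gamma(1-\alpha)e^{-\iota x}(-\iota x)^\alpha
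\]
with $F$ entire. The first expression bounds the derivatives on $[1,\infty)$, and the second gives the expansion. This law is self-decomposable \cite{SH}, which implies ({\bf A4}).
\end{itemize}

Theorem \ref{thm3} applies to every combination of these with $1<\alpha\beta<2$. The model simulated in \cite{LX} is (i) with symmetric stable innovations. There, by \cite[Theorem 2.1]{LX} and \cite[Theorems 1.2 and 1.3]{LXX}, the variable $n^{(\alpha\beta-1)/(\alpha\beta)}(T_n(n^{-1/4})-\theta)$ has a stable limit. The limit is nondegenerate because $\int f(x)f(x+u)\,dx<\theta$ for $u\ne0$. For the values $(\alpha,\beta)=(0.5,2.5)$ and $(1.5,0.9)$ used in \cite{LX}, the error is thus of exact order $n^{-1/5}$ and $n^{-7/27}$. In both cases the error of $\widetilde\theta_n$ is $O_\PP(n^{-1/2+\eta})$ for every $\eta>0$.

\section{Proofs}

We first prove four lemmas. Lemma \ref{lem1} collects elementary bounds, Lemma \ref{lem2} is the reduction principle, Lemma \ref{lem3} expands the bias in the lag, and Lemma \ref{lem4} shows that the extrapolation is stable. Throughout, the process belongs to $\cP$ and $M\ge2$, so that constants can be absorbed into a factor $M^C$. The constant $C_*$ in Lemmas \ref{lem2} and \ref{lem3} is chosen after all the others.

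\begin{lemma}\label{lem1}
There are $x_0\in(0,1)$ and a function $\omega(u)=\exp(-c|u|^{1/\beta})$, the same for all of $\cP$, such that the following holds.
\begin{enumerate}
\item[(i)] $|1-\phi_\varepsilon(x)|\le C|x|^\alpha$ on $\R$. On $(0,x_0]$, the function $g=\ln\phi_\varepsilon$ satisfies $cx^{\alpha-1}\le-\re g'(x)\le|g'(x)|\le Cx^{\alpha-1}$ and
\begin{equation}\label{g}
g(x)=\sum_\delta g_\delta x^\delta+\rho_1(x),\qquad|x^p\rho_1^{(p)}(x)|\le Cx^{(1+s)/\beta},\quad0\le p\le p_\nu .
\end{equation}
Here $|g_\delta|\le C$, and each $\delta$ is a nonempty sum of at most $C$ of the $\alpha_j$, repetitions allowed.
\item[(ii)] If $|x|\le M$ and $0<|y|\le M$, then $|\phi_\varepsilon(x+y)-\phi_\varepsilon(x)|\le M^C|y|(|x|+|y|)^{\alpha-1}$.
\item[(iii)] If $\ell_0\ge C(1+|u|)^{1/\beta}$, then $\prod_{0\le\ell<\ell_0}|\phi_\varepsilon(ua_\ell)|\le C\omega(u)$. If any $p$ factors are omitted, the bound $C^{p+1}\omega(u)$ holds. In particular, $|\phi|\le C\omega$.
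\item[(iv)] If $Y=\sum x_j\varepsilon_j$ and $Y'=\sum y_j\varepsilon_j$ with $\sum(|x_j|^\alpha+|y_j|^\alpha)<\infty$, then
\[
|\operatorname{Cov}(e^{\iota Y},e^{\iota Y'})|\le C\Big(\prod_{j:\,y_j=0}|\phi_\varepsilon(x_j)|\Big)\sum_j|x_jy_j|^{\alpha/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By ({\bf A3}), $z=\phi_\varepsilon-1$ satisfies $|x^pz^{(p)}(x)|\le Cx^\alpha$ on $(0,1]$, and $z'(x)\sim-\alpha c_0'x^{\alpha-1}$ at zero, uniformly over $\cP$. This gives the first two claims. For \eqref{g}, write $\ln(1+z)$ as a polynomial plus $z^q$ times an analytic function, with $q\alpha\ge(1+s)/\beta=\alpha+\nu/\beta$, and insert ({\bf A3}).

(ii) We have $|\phi_\varepsilon'(t)|\le M^C|t|^{\alpha-1}$ for $0<|t|\le2M$. Integrate, treating $|y|\le|x|/2$ and $|y|>|x|/2$ separately.

(iii) Let $|u|\ge1$ and let $C_1$ be large. For $C_1|u|^{1/\beta}\le\ell\le3C_1|u|^{1/\beta}$, ({\bf A1}) gives $c\le|ua_\ell|\le x_0$. By (i), each of these factors is at most a constant smaller than one.

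(iv) The covariance is $\prod\phi_\varepsilon(x_j-y_j)-\prod\phi_\varepsilon(x_j)\phi_\varepsilon(-y_j)$. Take out the common factors with $y_j=0$ and telescope. By the Cauchy--Schwarz inequality and (i), $|\phi_\varepsilon(x-y)-\phi_\varepsilon(x)\phi_\varepsilon(-y)|\le C|xy|^{\alpha/2}$.
\end{proof}

Since $\alpha\beta/2\in(1/2,1)$, we have
\begin{equation}\label{conv}
\sum_j|a_ja_{j+d}|^{\alpha/2}\le C(1+|d|)^{-\kappa},\qquad d\in\mathbb Z.
\end{equation}
Together with Lemma \ref{lem1}(iv), this yields
\begin{equation}\label{crude}
\E|\Psi_{n,k}(\bu)-\Psi_k(\bu)|^2\le Cn^{-\kappa}\qquad\text{if }\max_l|u_l|\le1 .
\end{equation}
The next lemma improves on \eqref{crude} by allowing a random factor. Put
\[
X_t^{(m)}=\sum_{i\ge m}a_i\varepsilon_{t-i},\qquad
\zeta_m(\sigma)=\frac1N\sum_{t=1}^N\frac{e^{\iota\sigma X_t^{(m)}}}{\E e^{\iota\sigma X_0^{(m)}}}.
\]

\begin{lemma}\label{lem2}
There is $C_*$ with the following property. Let $k\ge m\ge M^{C_*}$ and $\max_l|u_l|\le M$, and suppose that $\sigma=u_0+u_1+u_2$ satisfies $|\sigma|\ge1/M$. Then $|\zeta_m(\sigma)|\le2$ and
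\[
\E\big|\Psi_{n,k}(\bu)-\zeta_m(\sigma)\Psi_k(\bu)\big|^2\le\frac{M^C}{n}\big(1+\omega(u_2)k^{1-\kappa}\big).
\]
\end{lemma}

\begin{proof}
For $j\ge-2k$, let $b_j=u_0a_j+u_1a_{j+k}+u_2a_{j+2k}$ and $b_j'=\sigma a_j1_{\{j\ge m\}}$. Set
\[
Z_t=\sum_jb_j\varepsilon_{t-j},\qquad Z_t'=\sum_jb'_j\varepsilon_{t-j},\qquad\Psi=\E e^{\iota Z_0},\qquad\Psi'=\E e^{\iota Z'_0}.
\]
Since $\sum_j|1-\phi_\varepsilon(b_j')|\le M^Cm^{-\kappa}\le1/2$, every subproduct of $\prod_j\phi_\varepsilon(b'_j)$ has modulus at least $1/2$. Hence $|\zeta_m(\sigma)|\le2$. The difference to be estimated is $N^{-1}\sum_{t=1}^NU_t$, where
\[
U_t=e^{\iota Z_t}-(\Psi/\Psi')e^{\iota Z_t'}
\]
is stationary, centered and bounded by $3$. It is therefore enough to prove
\begin{equation}\label{sumcov}
\sum_{d\ge0}|\E U_d\overline{U_0}|\le M^C\big(1+\omega(u_2)k^{1-\kappa}\big).
\end{equation}
Let $\ell_0=\lceil M^{C_0}\rceil\le m$ and $k'=\lceil M^{C_0}\rceil k\ge8k$, where $C_0$ is a large constant. We have $b_{\ell-2k}=u_2a_\ell$ for $0\le\ell<\ell_0$. So $|\Psi/\Psi'|\le C\omega(u_2)$ by Lemma \ref{lem1}(iii).

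\step{1} We treat $d\le k'$. The lags $d<\ell_0$ contribute at most $M^C$. For $d\ge\ell_0$, the $\ell_0$ most recent innovations in $Z_d$ do not occur in $U_0$. Lemma \ref{lem1}(iii)--(iv) and \eqref{conv} then give
\[
|\E U_d\overline{U_0}|\le M^C\omega(u_2)\sum_{l=-2}^2(1+|d+lk|)^{-\kappa}.
\]
The sum of this bound over $d\le k'$ is at most $M^C\omega(u_2)k^{1-\kappa}$.

\step{2} We factor the covariance for $d>k'$. For $w\in\{0,b,b'\}$, define
\[
B(w)=\prod_{i\ge-2k}\phi_\varepsilon(b_{i+d}-w_i),\qquad B'(w)=\prod_{i\ge-2k}\phi_\varepsilon(\sigma a_{i+d}-w_i).
\]
All indices $i+d$ here exceed $m$, so $|B'(0)|\ge1/2$. By independence,
\[
\E\big[U_de^{-\iota\sum_iw_i\varepsilon_{-i}}\big]=\Big(\prod_{-2k\le j<d-2k}\phi_\varepsilon(b_j)\Big)\Big(B(w)-\frac{B(0)}{B'(0)}B'(w)\Big).
\]
The first factor has modulus at most $C\omega(u_2)$. The second has modulus at most $|B(w)-B'(w)|+2|B(0)-B'(0)|$. Put $x_i=\sigma a_{i+d}-w_i$ and $y_i=b_{i+d}-\sigma a_{i+d}$. By ({\bf A1}),
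\begin{equation}\label{yi}
|y_i|\le CMk(i+d)^{-\beta-1}.
\end{equation}
Telescoping and Lemma \ref{lem1}(ii) give
\[
|B(w)-B'(w)|\le M^C\Sigma,\qquad\Sigma=\sum_{i\ge-2k,\ y_i\neq0}|y_i|(|x_i|+|y_i|)^{\alpha-1}.
\]
Since $\sum_{d>k}kd^{-1-\kappa}\le Ck^{1-\kappa}$, the bound \eqref{sumcov} will follow from
\begin{equation}\label{Sigma}
\Sigma\le M^Ckd^{-1-\kappa}.
\end{equation}

\step{3} We prove \eqref{Sigma}. Let first $\alpha\ge1$. We have $|x_i|+|y_i|\le CM\sum_{l=0}^2(1+|i+lk|)^{-\beta}$. Also $i+d\ge c(d+|i+lk|)$ for $l=0,1,2$, and $-\beta(\alpha-1)=\beta-1-\kappa\in(-1,0]$. Thus, by \eqref{yi},
\[
\Sigma\le M^Ck\sum_{j\ge0}(d+j)^{-\beta-1}(1+j)^{\beta-1-\kappa}\le M^Ckd^{-1-\kappa}.
\]

Now let $\alpha<1$. There are at most $M^Ck$ terms with $i\le k'$, and each is at most $|y_i|^\alpha\le M^Cd^{-1-\kappa}$. For $i>k'$ we claim that
\begin{equation}\label{xi}
|x_i|\ge cM^{-1}d(i+d)^{-\beta-1}.
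\end{equation}
This is clear for $w=0$. For $w=b'$ it follows from $a_i-a_{i+d}\ge L^{-1}d(i+d)^{-\beta-1}$. For $w=b$, note that
\[
|b_i-\sigma a_i|\le CMki^{-\beta-1}\qquad\text{and}\qquad a_i-a_{i+d}\ge a_i-a_{i+k'}\ge ck'i^{-\beta-1}.
\]
If $C_0$ is large, these give $|x_i|\ge\frac12|\sigma|(a_i-a_{i+d})$, and \eqref{xi} follows again. By \eqref{yi} and \eqref{xi}, the terms with $i>k'$ sum to at most
\[
M^Ckd^{\alpha-1}\sum_{i\ge0}(i+d)^{-\alpha(\beta+1)}\le M^Ckd^{-1-\kappa}.\qedhere
\]
\end{proof}

For an integer $q\ge1$, let $V_q$ be the complex span of the functions $k^{-\gamma}(\ln k)^p$ with $0\le p\le q$. Here $\gamma$ ranges over the numbers $\gamma\ge\kappa$ that are integer combinations of $1,\beta_0,\dots,\beta_L,\beta\alpha_0,\dots,\beta\alpha_L$ with coefficients in $[-q,q]$. The dimension of $V_q$ is bounded in terms of $q$ and $L$, and a product of two elements of $V_q$ lies in $V_{2q}$. We call $\bu$ \emph{$M$-admissible} if
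\[
1/M\le u_0\le M\qquad\text{and}\qquad0\le-u_2\le u_1\le M .
\]

\begin{lemma}\label{lem3}
There are $C_*$ and $q$, depending only on $(\alpha,\beta,\nu,L)$, with the following property. If $\bu$ is $M$-admissible and $m\ge M^{C_*}$, then there is $G\in V_q$ such that
\[
\sup_{k\ge m}\big|\Psi_k(\bu)-\phi(u_0)\phi(u_1)\phi(u_2)-G(k)\big|\le M^C\omega(u_2)m^{-s}.
\]
\end{lemma}

\begin{proof}
Note that $G$ may depend on $m$ and $\bu$, and that no bound on its coefficients is required.

\step{1} We reduce the problem to a single product. Call a function $F$ of the integers $k\ge m$ \emph{regular} if
\[
\sup_{k\ge m}|F(k)|\le M^Cm^{-\kappa}\qquad\text{and}\qquad\sup_{k\ge m}|F(k)-G(k)|\le M^Cm^{-s}\quad\text{for some }G\in V_{\lceil C\rceil}.
\]
At the cost of enlarging $C$, regularity is preserved by products of boundedly many factors. It is also preserved by linear combinations of at most $M^C$ terms with coefficients bounded by $M^C$. Let $F_j$ be at most $M^C$ regular functions and let $|z_j|\le1$. Then $\prod(z_j+F_j)-\prod z_j$ is regular. Indeed, $\sum|F_j|\le M^Cm^{-\kappa}\le1$, so the terms of degree greater than $s/\kappa$ in the $F_j$ total at most $M^Cm^{-s}$. In the same way, $e^F-1$ is regular if $F$ is.

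By independence,
\begin{equation}\label{three}
\Psi_k(\bu)=\prod_{0\le\ell<k}\phi_\varepsilon(u_2a_\ell)\prod_{0\le\ell<k}\phi_\varepsilon(u_1a_\ell+u_2a_{\ell+k})\prod_{\ell\ge0}\phi_\varepsilon(u_0a_\ell+u_1a_{\ell+k}+u_2a_{\ell+2k}).
\end{equation}
Each of the three products is either identically $1$ or, up to conjugation, of the form
\[
\Pi(k)=\prod_{\ell\in I_k}\phi_\varepsilon\big(u(a_\ell+y_\ell(k))\big),\qquad y_\ell(k)=va_{\ell+k}+wa_{\ell+2k},\qquad0<u\le M,
\]
in one of the two cases
\[
\text{(a)}\ \ I_k=[0,k),\ -1\le v\le0,\ w=0;\qquad\qquad\text{(b)}\ \ I_k=[0,\infty),\ 0\le-w\le v\le M^2 .
\]
Let $\ell_0=\lceil M^{C_0}\rceil\le m$ with $C_0$ large. We will prove that
\begin{equation}\label{head}
\phi_\varepsilon\big(u(a_\ell+y_\ell(k))\big)-\phi_\varepsilon(ua_\ell)\quad\text{is regular for each }\ell<\ell_0,
\end{equation}
and that
\begin{equation}\label{tail}
F_0(k)=\sum_{\ell\ge\ell_0}\Big[1_{I_k}(\ell)\,g\big(u(a_\ell+y_\ell(k))\big)-g(ua_\ell)\Big]\quad\text{is regular}.
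\end{equation}
These imply that $\Pi(k)-\phi(u)$ is regular. For the first product in \eqref{three} we have $y_\ell=0$, and so $\Pi(k)=\phi(u)e^{F_0(k)}$. Hence $\Psi_k(\bu)=\phi(u_2)[\phi(u_0)\phi(u_1)+F(k)]$ with $F$ regular. The lemma then follows from $|\phi|\le C\omega$.

\step{2} We prove \eqref{head}. By ({\bf A2}) and Taylor's formula in $\ell/k$, the function $y_\ell(k)$ is regular. Moreover $|y_\ell(k)|\le M^Ck^{-\beta}\le|a_\ell|/2$. By ({\bf A3}), the first $p_\nu$ derivatives of $y\mapsto\phi_\varepsilon(u(a_\ell+y))$ are bounded by $M^C$ for $|y|\le|a_\ell|/2$. So the difference in \eqref{head} is a polynomial in $y_\ell(k)$ without constant term, plus $O(M^Ck^{-p_\nu\beta})$. It is regular because $p_\nu\beta>s$.

\step{3} We separate the variables $\ell$ and $\ell/k$ in \eqref{tail}. Define $\bz(x)=(z_0(x),\dots,z_L(x))$ by
\[
z_j(x)=v\Big(\frac x{x+1}\Big)^{\beta_j}+w\Big(\frac x{x+2}\Big)^{\beta_j},
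\]
for $x\in[0,1]$ in case (a) and $x\in[0,\infty)$ in case (b). It takes values in the convex set
\[
\mathcal Z=\{\bz:\ z_0\ge-2^{-\beta},\ |z_j|\le2M^2\text{ for all }j\},
\]
which contains $\bz(0)=0$. For $\bz\in\mathcal Z$, put $b_\ell(\bz)=a_\ell+\sum_jc_j\ell^{-\beta_j}z_j$. Assumptions ({\bf A1}) and ({\bf A2}) give $c_0\ge1/L$ and
\begin{equation}\label{bl}
b_\ell(\bz)=c_0\ell^{-\beta}(1+z_0)\big(1+\epsilon_\ell(\bz)\big),\qquad
\epsilon_\ell(\bz)=\frac{\sum_{j\ge1}c_j\ell^{\beta-\beta_j}(1+z_j)+e_\ell}{c_0(1+z_0)},
\end{equation}
where $|e_\ell|\le L\ell^{-\nu}$ and $e_\ell$ does not depend on $\bz$. If $C_0$ is large, then $|\epsilon_\ell|\le1/4$ and $0<ub_\ell\le x_0/2$ on $\mathcal Z$ for $\ell\ge\ell_0$. For such $\ell\in I_k$ we also have
\[
|a_\ell+y_\ell(k)-b_\ell(\bz(\ell/k))|\le CM^2(\ell+k)^{-\beta-\nu}\le\tfrac12b_\ell(\bz(\ell/k)).
\]
Let $\Phi_\ell(\bz)=g(ub_\ell(\bz))$. We have $|g'(x)|\le Cx^{\alpha-1}$ and, since $\beta>\kappa$, also $\sum_{\ell\ge1}\ell^{\beta-1-\kappa}(\ell+k)^{-\beta-\nu}\le Ck^{-s}$. Therefore
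\begin{equation}\label{F0}
F_0(k)=\sum_{\ell\ge\ell_0}\big[1_{I_k}(\ell)\Phi_\ell(\bz(\ell/k))-\Phi_\ell(0)\big]+O(M^Ck^{-s}).
\end{equation}

Insert \eqref{bl} into \eqref{g}, and expand each $(1+\epsilon_\ell)^\delta$ to a sufficiently high fixed order. This gives
\begin{equation}\label{Phi}
\Phi_\ell(\bz)=\sum_\gamma\ell^{-1-\gamma}H_\gamma(\bz)+\ell^{-1-s}E_\ell(\bz),\qquad\bz\in\mathcal Z .
\end{equation}
The sum has at most $C$ terms, with $\gamma\in[\kappa,s)$ and $k^{-\gamma}\in V_{\lceil C\rceil}$. Each $H_\gamma$ is a combination of real powers of $1+z_0$ times polynomials in $\bz$. Its derivatives up to any fixed order are bounded by $M^C$ on $\mathcal Z$. The function $E_\ell$ collects $\rho_1$, the binomial remainders, the terms containing $e_\ell$, and the terms with $\gamma\ge s$. Its derivatives of orders $0,\dots,p_\nu$ are bounded by $M^C$, uniformly in $\ell$.

Since $|\bz(x)|\le M^Cx^\beta$, the $\ell$th term of \eqref{F0} is at most $M^C\ell^{-1-\kappa}\min\{1,(\ell/k)^\beta\}$. Hence $|F_0(k)|\le M^Ck^{-\kappa}$. It remains to approximate the contribution of each term of \eqref{Phi} to \eqref{F0} by an element of $V_{\lceil C\rceil}$.

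\step{4} We treat $E_\ell$. The indices $\ell\ge m$ contribute $O(M^Cm^{-s})$. For $0\le x\le1$, Taylor's formula in $\bz$ and then in $x$ gives
\[
E_\ell(\bz(x))-E_\ell(0)=\sum_\delta c_{\ell,\delta}x^\delta+O(M^Cx^{p_\nu\beta}).
\]
The exponents $\delta\ge\beta$ do not depend on $\ell$, and $k^{-\delta}\in V_{\lceil C\rceil}$. So the indices $\ell_0\le\ell<m$ contribute an element of $V_{\lceil C\rceil}$, up to an error of at most
\[
M^C\sum_{1\le\ell<m}\ell^{-1-s}(\ell/m)^{p_\nu\beta}\le M^Cm^{-s}.
\]

\step{5} We treat $H_\gamma$. Let $h(x)=H_\gamma(\bz(x))$ and $p=\lceil s\rceil$. Then $|x^jh^{(j)}(x)|\le M^C$ for $j\le p$. On $[0,1]$, each $z_j(x)$ is $x^{\beta_j}$ times a smooth function. Taylor's formula of sufficiently high order therefore gives
\[
h(x)-h(0)=\sum_\delta h_\delta x^\delta+x^{1+\gamma}\widetilde h(x),\qquad0\le x\le1.
\]
Here the exponents $\delta\ge\beta$ are of the same type as in Step 4, $|h_\delta|\le M^C$, $\|\widetilde h\|_{C^p[0,1]}\le M^C$ and $|\widetilde h(x)|\le M^Cx^p$. For $x\ge1$, let $\overline h(x)=-x^{-1-\gamma}h(0)$ in case (a) and $\overline h(x)=x^{-1-\gamma}(h(x)-h(0))$ in case (b). The contribution of $H_\gamma$ is
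\begin{equation}\label{EM}
\sum_\delta h_\delta k^{-\delta}\sum_{\ell_0\le\ell<k}\ell^{\delta-1-\gamma}
+k^{-\gamma}\cdot\frac1k\sum_{\ell_0\le\ell<k}\widetilde h(\ell/k)
+k^{-\gamma}\cdot\frac1k\sum_{\ell\ge k}\overline h(\ell/k).
\end{equation}
In the second term we may add the indices $0\le\ell<\ell_0$, at a cost $O(M^Ck^{-p})$. By the Euler--Maclaurin formula, the two Riemann sums are then polynomials in $1/k$ of degree at most $p$, up to $O(M^Ck^{-p})$. The same formula, with $p'=\lceil\delta+s\rceil+1$, gives
\[
\sum_{\ell_0\le\ell<k}\ell^{\delta-1-\gamma}=\chi_0+\int_1^kx^{\delta-1-\gamma}dx+\sum_{j=1}^{p'}\chi_jk^{\delta-\gamma-j}+O(k^{\delta-\gamma-p'}),
\]
where the $\chi_j$ do not depend on $k$. So the first term of \eqref{EM} is a combination of $k^{-\delta}$, $k^{-\delta}\ln k$ and $k^{-\gamma-j}$ with $0\le j\le C$, up to $O(M^Ck^{-s})$. All these functions lie in $V_{\lceil C\rceil}$. This proves \eqref{tail}.
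\end{proof}

\begin{lemma}\label{lem4}
Let $y_j=z+v_j+e_j$ for $0\le j\le2J$. If some $Q\in\mathcal Q_J$ satisfies $(Q(D)v)_j=0$ for $0\le j\le J$, then
\[
|\cE_J(y)-z|\le2(2J)^{2J}\max_j|e_j| .
\]
\end{lemma}

\begin{proof}
Let $\epsilon=\max_j|e_j|$, and let $(\widehat z,\widehat Q)$ be the chosen minimizer of \eqref{crit}. The absolute values of the coefficients of a polynomial in $\mathcal Q_J$ sum to at most $2^J$. So \eqref{crit} is at most $2^J\epsilon$ at $(z,Q)$, and hence also at $(\widehat z,\widehat Q)$. Therefore the entries with index $0$ of $\widehat Q(D)Q(D)(y-z)$ and of $Q(D)\widehat Q(D)(y-\widehat z)$ have modulus at most $4^J\epsilon$. Their difference is $Q(1)\widehat Q(1)(\widehat z-z)$, and $Q(1)\widehat Q(1)\ge J^{-2J}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Steps 1 and 2 give the upper bound, and Steps 3 to 5 give the lower bound.

\step{1} We estimate $\Psi^*_m$. If $G\in V_q$, the sequence $j\mapsto G(2^jm)$ is annihilated by $\prod_\gamma(D-2^{-\gamma})^{q+1}$, where the product runs over the exponents of $V_q$. This polynomial has bounded degree, and its roots lie in $(0,2^{-\kappa}]$. So there is $J_0=J_0(\alpha,\beta,\nu,L)\ge2$ such that, for $J\ge J_0$, its product with a power of $D$ belongs to $\mathcal Q_J$. Put
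\[
\Delta_m=(m^{1-\kappa}/n)^{1/2}+m^{-s}.
\]
Let $\bu$ be $M$-admissible, so that $\sigma\ge1/M$, and let $J\ge J_0$ and $m\ge M^{C_*}$. The factor $\zeta_m(\sigma)$ is the same for all lags $k=2^jm$. We may thus apply Lemma \ref{lem4} with $z=\zeta_m(\sigma)\phi(u_0)\phi(u_1)\phi(u_2)$ and $v_j=\zeta_m(\sigma)G(2^jm)$. Lemmas \ref{lem2} and \ref{lem3} bound $\E|e_j|$, and we obtain
\begin{equation}\label{key}
\E\big|\Psi^*_m(\bu)-\zeta_m(\sigma)\phi(u_0)\phi(u_1)\phi(u_2)\big|\le J^{CJ}M^C\big(n^{-1/2}+\omega(u_2)^{1/2}\Delta_m\big).
\end{equation}
Lemma \ref{lem2} with $\bu=(\sigma,0,0)$ and $k=m$ also gives
\begin{equation}\label{key2}
\E|\phi_n(\sigma)-\zeta_m(\sigma)\phi(\sigma)|\le M^C\Delta_m,\qquad1/M\le\sigma\le M .
\end{equation}

\step{2} We cancel the random factor. Write
\begin{align*}
\Psi^*_m(\mu,\lambda,-\lambda)-\phi_n(\mu)|\phi(\lambda)|^2
={}&\big[\Psi^*_m(\mu,\lambda,-\lambda)-\zeta_m(\mu)\phi(\mu)|\phi(\lambda)|^2\big]\\
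&-\big[\phi_n(\mu)-\zeta_m(\mu)\phi(\mu)\big]|\phi(\lambda)|^2 .
\end{align*}
Apply \eqref{key} and \eqref{key2} with $M=\lambda+1/\mu$, and integrate over $[0,\Lambda]$. By Plancherel's theorem $\theta=\pi^{-1}\int_0^\infty|\phi|^2$, and $\int_\Lambda^\infty|\phi|^2\le C/n$ by Lemma \ref{lem1}(iii). Hence, if $J\ge J_0$ and $m\ge(\Lambda+1/\mu)^{C_*}$,
\begin{equation}\label{risk}
\E\Big[|\widehat\theta_m-\theta|\,1_{\{|\phi_n(\mu)|\ge1/4\}}\Big]\le J^{CJ}\mu^{-C}\big(\Delta_m+\Lambda^Cn^{-1/2}\big).
\end{equation}
Take $J=J_0$, and fix $\mu$ so small that $|\phi(\mu)|\ge1/2$ on $\cP$. By \eqref{crude}, $\PP(|\phi_n(\mu)|<1/4)\le Cn^{-\kappa}$. For $m=\lceil n^{1/(1+\kappa+2\nu)}\rceil$ and large $n$, all conditions on $m$ hold and $\Delta_m\le Cn^{-r}$. Finally, $\Lambda^Cn^{-1/2}=o(n^{-r})$ because $r<1/2$. Markov's inequality proves (1).

\step{3} We construct two processes. Take $a_0=1$ and $a_i=i^{-\beta}$ for $i\ge1$. Let $p_0$ be the density with characteristic function $\varphi_0(x)=e^{-|x|^\alpha}$. It is smooth, symmetric and unimodal, and $p_0(y)$ lies between two positive multiples of $(1+|y|)^{-1-\alpha}$. Let $\psi:\R\to[0,1]$ be smooth and even, supported in $\{1\le|x|\le4\}$, and equal to $1$ on $[2,3]$. Its inverse Fourier transform $\check\psi$ is a real even Schwartz function with integral zero. Put $\varrho=\nu/\beta$ and $T=n^{1/(\alpha+2\varrho)}$. For a constant $\tau\in(0,1]$, define
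\[
p_1(y)=p_0(y)+\tau T^{-1-\alpha-\varrho}\check\psi(y/T),\qquad\varphi_1(x)=\varphi_0(x)+\tau T^{-\alpha-\varrho}\psi(Tx).
\]
Since $p_0(y)\ge cT^{-1-\alpha}(1+|y|/T)^{-1-\alpha}$, we have $|p_1-p_0|\le CT^{-\varrho}p_0$ and
\begin{equation}\label{chi}
\int_\R\frac{(p_1-p_0)^2}{p_0}\,dy\le C\tau^2T^{-\alpha-2\varrho}=\frac{C\tau^2}n .
\end{equation}
For large $n$, therefore, $p_1$ is a symmetric density with $p_1\le2p_0$ and characteristic function $\varphi_1$. On the support of $\psi(T\cdot)$, $|x|$ is of order $1/T$. So the $p$th derivative of $\varphi_1-\varphi_0$ is $O(|x|^{\alpha+\varrho-p})$ and vanishes for $|x|>4/T$. It follows that, for large $n$, the function $\varphi_1$ decreases on $[0,\infty)$ and
\begin{equation}\label{sand}
0<\varphi_0(x)\le\varphi_1(x)\le e^{-|x|^\alpha/2}.
\end{equation}
Thus both processes satisfy ({\bf A4}), and both belong to $\cP$ if $L$ is large.

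Let $\theta^{(0)}$ and $\theta^{(1)}$ be their quadratic functionals. For $\lambda\in[1,2]$, at least $cT^{1/\beta}$ indices $i$ satisfy $2\le T\lambda a_i\le3$. For each of them, $\varphi_1(\lambda a_i)/\varphi_0(\lambda a_i)\ge1+\tau T^{-\alpha-\varrho}$. By \eqref{sand} and Plancherel's theorem,
\begin{equation}\label{sep}
\theta^{(1)}-\theta^{(0)}\ge c\tau T^{1/\beta-\alpha-\varrho}=c\tau n^{-r}.
\end{equation}

\step{4} We treat the recent innovations. Under $p_e$, $e\in\{0,1\}$, write $(X_1,\dots,X_n)=W^e+Y^e$. Here $W^e$ collects the innovations $\varepsilon_j$ with $-n<j\le n$, and $Y^e_t=\sum_{j\ge n}(t+j)^{-\beta}\varepsilon_{-j}$. We take the two innovation sequences independent, and write $\TV$ for the total variation distance between laws. By \eqref{chi}, we can fix $\tau$ so small that
\begin{equation}\label{recent}
\TV(W^0,W^1)\le\tfrac12\big((1+C\tau^2/n)^{2n}-1\big)^{1/2}\le\tfrac14 .
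\end{equation}

The vector $W^0$ is the sum of $\mathbf A(\varepsilon_1,\dots,\varepsilon_n)^\top$ and an independent vector, where $\mathbf A=(a_{t-j})_{1\le t,j\le n}$. We have
\[
(1-z)\sum_{i\ge0}a_iz^i=1-\sum_{i\ge1}(a_{i-1}-a_i)z^i,
\]
and the numbers $a_{i-1}-a_i$ form a probability distribution. So the coefficients of $1/\sum a_iz^i$ are differences of renewal probabilities, and the entries of $\mathbf A^{-1}$ lie in $[-1,1]$. Since $p_0'$ is integrable,
\begin{equation}\label{shift}
\TV(W^0+y,W^0+y')\le C\|\mathbf A^{-1}(y-y')\|_1\le Cn\|y-y'\|_1,\qquad y,y'\in\R^n .
\end{equation}

\step{5} We treat the remote innovations. Fix $\gamma\in(\frac\alpha{\alpha+2\varrho},1)$ and an integer $q$ with $(1-\gamma)q\alpha\ge8$. Let $j_0=n$, $B_l=\lceil j_l^\gamma\rceil$ and $j_{l+1}=j_l+B_l$. Under $p_e$, consider the independent vectors
\[
\mathbf S_l^e=\Big(\sum_{0\le i<B_l}(i/B_l)^p\varepsilon_{-j_l-i}\Big)_{0\le p<q}\in\R^q,\qquad l\ge0 .
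\]
On the $l$th block, replace $(t+j_l+i)^{-\beta}$ by its Taylor polynomial of degree $q-1$ in $i$. This turns $Y^e$ into a vector $\overline Y^e$, which is a function of $(\mathbf S^e_l)_{l\ge0}$. The function is the same for $e=0$ and $e=1$. The coefficient of $\varepsilon_{-j}$ changes by at most $Cj^{-(1-\gamma)q}$. Since $\alpha/2<1$ and $p_1\le2p_0$,
\[
\E\big(n\|Y^e-\overline Y^e\|_1\big)^{\alpha/2}\le Cn^\alpha\sum_{j\ge n}j^{-4}\to0 .
\]
By \eqref{shift},
\begin{equation}\label{approx}
\TV(W^0+Y^e,W^0+\overline Y^e)\to0,\qquad e=0,1 .
\end{equation}

The characteristic function of $\mathbf S^e_l$ at $\mathbf t\in\R^q$ is $\prod_{i<B_l}\varphi_e(P_{\mathbf t}(i/B_l))$, where $P_{\mathbf t}(x)=\sum_{p<q}t_px^p$. It does not depend on $e$ when $\|\mathbf t\|_1\le1/T$. For large $n$, uniform convergence of Riemann sums on the unit sphere gives $\sum_{i<B_l}|P_{\mathbf t}(i/B_l)|^\alpha\ge cB_l\|\mathbf t\|_1^\alpha$. By \eqref{sand}, both characteristic functions are then at most $\exp(-cB_l\|\mathbf t\|_1^\alpha)$. By Fourier inversion, the two densities differ by at most $C\exp(-c_1B_lT^{-\alpha})$ for some $c_1>0$. Moreover $\E\|\mathbf S^e_l\|_1^{\alpha/2}\le CB_l$. So for every $x\ge1$,
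\[
\TV(\mathbf S_l^0,\mathbf S^1_l)\le Cx^q\exp(-c_1B_lT^{-\alpha})+CB_lx^{-\alpha/2}.
\]
Take $x=\exp(c_1B_lT^{-\alpha}/(2q))$. We have $B_lT^{-\alpha}\ge j_l^{\gamma'}$ with $\gamma'=\gamma-\frac\alpha{\alpha+2\varrho}>0$. Hence
\[
\TV(\overline Y^0,\overline Y^1)\le\sum_{l\ge0}\TV(\mathbf S_l^0,\mathbf S^1_l)\le C\sum_{j\ge n}j\exp(-cj^{\gamma'})\to0 .
\]
Together with \eqref{recent} and \eqref{approx}, this gives $\TV(W^0+Y^0,W^1+Y^1)\le1/4+o(1)$. Every estimator therefore has error at least $(\theta^{(1)}-\theta^{(0)})/2$ with probability at least $3/8-o(1)$ under one of the two processes. Now (2) follows from \eqref{sep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put
\[
\mu=1/\ln n,\qquad J=\lceil\ln\ln n\rceil,\qquad A_n=\exp\big((\ln n)^{3/4}\big),
\]
and let $\mathcal M$ be the set of powers of $2$ in $[A_n,n/A_n]$. All statements below hold for large $n$, uniformly over the class. We have $J^{CJ}\Lambda^C=A_n^{o(1)}$. For each $m\in\mathcal M$, the bound \eqref{risk} applies, and so do \eqref{key} and \eqref{key2} with $M=2\Lambda$. Their right-hand sides are at most $A_n^{o(1)}\Delta_m$.

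\step{1} We control the denominators. Let $\Omega_n$ be the event that $|\phi_n(\mu)|\ge1/4$ and that $|\zeta_m(\sigma)|\ge1/2$ for all $m\in\mathcal M$ and $0\le\sigma\le2\Lambda$. For such $\sigma$,
\[
|\zeta_m(\sigma)|\ge1-\frac2N\sum_{t=1}^N\min\{1,\Lambda|X^{(m)}_t|\}.
\]
The inequality $\min\{1,y^2\}\le C\int_0^1(1-\cos xy)\,dx$ and Lemma \ref{lem1}(i) give
\[
\E\min\{1,\Lambda|X_0^{(m)}|\}\le C(\Lambda^\alpha m^{-\kappa})^{1/2}.
\]
The sum of these bounds over $\mathcal M$ tends to zero. By Markov's inequality and \eqref{crude}, $\PP(\Omega_n)\to1$.

\step{2} We construct a density estimator for each $m\in\mathcal M$. Assume ({\bf A4}) in this step, so that $|\phi|$ is nonincreasing on $[0,\infty)$. The characteristic function of $f(\cdot+\xi_n)$ is $\phi^\circ(u)=e^{-\iota\xi_nu}\phi(u)$, and $\phi^\circ(\mu)=|\phi(\mu)|$. Both $\phi$ and $\phi^\circ$ tend to $1$ uniformly on $[0,3\mu]$. Let $\Pi_x$ denote the projection of $\mathbb C$ onto $\{|z|\le x\}$. For $0\le u\le\mu\le v\le\Lambda$, set
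\[
W(u,v)=\frac{\phi(u+v)}{\phi(u)\phi(v)},\qquad\widehat W(u,v)=\Pi_2\Big(\frac{\phi_n(u+v)}{\Psi^*_m(v,u,0)}\Big).
\]
By monotonicity, $|W|\le2$. If $b\ne0$ and $|a/b|\le2$, then
\[
\Big|\Pi_2\Big(\frac{a+e_1}{b+e_2}\Big)-\frac ab\Big|\le\frac{8(|e_1|+|e_2|)}{|b|},
\]
as one sees by considering $|e_2|\le|b|/2$ and $|e_2|>|b|/2$ separately. Take $a=\zeta_m(u+v)\phi(u+v)$ and $b=\zeta_m(u+v)\phi(u)\phi(v)$. Then \eqref{key} and \eqref{key2} give
\begin{equation}\label{W}
|\phi(v)|\,\E\big[|\widehat W(u,v)-W(u,v)|1_{\Omega_n}\big]\le A_n^{o(1)}\Delta_m .
\end{equation}

Let $\Log z$ be the principal logarithm of the point of $\{|z'-1|\le1/2\}$ nearest to $z$. This function is bounded and Lipschitz. Let $h=\ln\phi^\circ$ on $[0,3\mu]$. For $v\le2\mu$ we have $\Log W(u,v)=h(u+v)-h(u)-h(v)$. Integrating in $v$, we get for $0\le u\le\mu$
\[
h(u)=\frac u{2\mu}\Log|\phi(\mu)|^2+\frac1\mu\int_\mu^{\mu+u}\Log W(\mu,v)\,dv-\frac1\mu\int_\mu^{2\mu}\Log W(u,v)\,dv .
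\]
Define $\widehat h$ by the same formula, with $\widehat W$ in place of $W$ and $\Psi^*_m(\mu,\mu,-\mu)/\phi_n(\mu)$ in place of $|\phi(\mu)|^2$. Put $\widehat\phi=\exp\widehat h$ on $[0,\mu]$. By \eqref{key}, \eqref{key2} and \eqref{W},
\begin{equation}\label{phihat}
\E\big[|\widehat\phi(\lambda)-\phi^\circ(\lambda)|1_{\Omega_n}\big]\le A_n^{o(1)}\Delta_m
\end{equation}
uniformly for $0\le\lambda\le\mu$.

For $0<\lambda\le\Lambda$ we have $\phi^\circ(\lambda+\mu)=\phi^\circ(\lambda)w(\lambda)$, where $w(\lambda)=\phi^\circ(\mu)W(\lambda\wedge\mu,\lambda\vee\mu)$ and $|w(\lambda)|\le1$. By monotonicity this also holds when $\phi(\lambda)=0$. Extend $\widehat\phi$ by the recursion
\[
\widehat\phi(\lambda+\mu)=\widehat\phi(\lambda)\widehat w(\lambda),\qquad\widehat w(\lambda)=\Pi_1\big(\widehat\phi(\mu)\widehat W(\lambda\wedge\mu,\lambda\vee\mu)\big).
\]
Then
\[
|\widehat\phi(\lambda+\mu)-\phi^\circ(\lambda+\mu)|\le|\widehat\phi(\lambda)-\phi^\circ(\lambda)|+|\phi(\lambda)|\,|\widehat w(\lambda)-w(\lambda)| .
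\]
Note that $|\phi(\lambda)|\le2|\phi(\lambda\vee\mu)|$. By \eqref{W}, and by \eqref{phihat} at $\mu$, the last term has expectation at most $A_n^{o(1)}\Delta_m$ on $\Omega_n$. At most $\Lambda/\mu=A_n^{o(1)}$ steps are needed, so \eqref{phihat} holds uniformly on $[0,\Lambda]$. Define
\[
\widehat f_m(x)=\frac1\pi\re\int_0^\Lambda e^{-\iota\lambda x}\widehat\phi(\lambda)\,d\lambda .
\]
Since $\int_\Lambda^\infty|\phi|\le C/n$, Fourier inversion gives
\begin{equation}\label{frisk}
\E\big[\|\widehat f_m-f(\cdot+\xi_n)\|_\infty1_{\Omega_n}\big]\le A_n^{o(1)}\Delta_m .
\end{equation}

\step{3} We estimate $\kappa$. Let $k=\lceil\Lambda\rceil$ and $g_0=-\ln|\phi_\varepsilon|$. Then
\[
\ln\frac{|\Psi_k(\mu,-\mu,0)|}{|\phi(\mu)|^2}=\sum_{\ell\ge k}g_0(\mu a_\ell)+\sum_{\ell\ge0}\big[g_0(\mu a_\ell)-g_0(\mu(a_\ell-a_{\ell+k}))\big].
\]
By Lemma \ref{lem1}(i), the first sum lies between two positive multiples of $\mu^\alpha k^{-\kappa}$. In the second sum, the terms with $\ell\ge L$ lie in $[0,C\mu^\alpha a_\ell^{\alpha-1}a_{\ell+k}]$ and total at most $C\mu^\alpha k^{-\kappa}$. The terms with $\ell<L$ are $O(\mu^\alpha k^{-\beta})$, and $\beta>\kappa$. Hence
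\[
c\mu^\alpha k^{-\kappa}\le|\Psi_k(\mu,-\mu,0)|-|\phi(\mu)|^2\le C\mu^\alpha k^{-\kappa}.
\]
By \eqref{crude}, $\widehat\tau=|\Psi_{n,k}(\mu,-\mu,0)|-|\phi_n(\mu)|^2$ satisfies the same bounds, with other constants, with probability tending to one. Let $\widehat\kappa$ be the point of $[0,1]$ nearest to $-\ln|\widehat\tau|/\ln k$, with $\widehat\kappa=1$ if $\widehat\tau=0$. With probability tending to one, $|\widehat\kappa-\kappa|\le C\ln\ln n/\sqrt{\ln n}$, and therefore
\begin{equation}\label{kappa}
n^{|\widehat\kappa-\kappa|}\le A_n^{1/4}.
\end{equation}

\step{4} We select the lag. Let $t_m=A_n(m^{1-\widehat\kappa}/n)^{1/2}$. Let $\widehat m$ be the smallest $m\in\mathcal M$ such that
\[
|\widehat\theta_m-\widehat\theta_{m'}|\le t_{m'}\qquad\text{for all }m'\in\mathcal M\text{ with }m'\ge m,
\]
and put $\widetilde\theta_n=\widehat\theta_{\widehat m}$. The set $\mathcal M$ has $O(\ln n)$ elements. By \eqref{risk} and Markov's inequality, with probability tending to one, \eqref{kappa} holds and $|\widehat\theta_m-\theta|\le A_n^{1/2}\Delta_m$ for all $m\in\mathcal M$. We work on this event.

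Let $m_*\in\mathcal M$ be the smallest power of $2$ that is at least $n^{1/(1+\kappa+2\nu)}$. For $m'\ge m_*$, both $\Delta_{m_*}$ and $\Delta_{m'}$ are at most $2((m')^{1-\kappa}/n)^{1/2}$. So $|\widehat\theta_{m_*}-\widehat\theta_{m'}|\le t_{m'}$, and hence $\widehat m\le m_*$. It follows that
\[
|\widetilde\theta_n-\theta|\le t_{m_*}+A_n^{1/2}\Delta_{m_*}\le A_n^2n^{-r}.
\]
Since $A_n=n^{o(1)}$, this proves (1). Define $\widetilde f_n$ by applying the same rule to the $\widehat f_m$ with the uniform norm. The same argument, with \eqref{frisk} in place of \eqref{risk}, proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
In this proof, constants may depend on the process, on $H$ and on $\eta$, and we may assume $\eta<1$. Since $r\to1/2$ as $\nu\to\infty$, Theorem \ref{thm2} gives the claim for $\widetilde\theta_n$. Under ({\bf A4}) it also gives
\begin{equation}\label{sup}
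\|\widetilde f_n-f(\cdot+\xi_n)\|_\infty\le n^{-1/2+\eta/4}
\end{equation}
with probability tending to one. We will integrate $H(\widetilde f_n)$ over short intervals and extrapolate in their length.

\step{1} We expand the tails of $f$. Fix a large $\nu$. For small $\lambda>0$ we have $\ln\phi(\lambda)=\sum_ig(\lambda a_i)$, where $g(-x)=\overline{g(x)}$. Since $\sum_i|a_i|^\alpha<\infty$, we can sum \eqref{g} over $i$ and exponentiate. This gives
\[
\phi(\lambda)=e^{-\lambda}\Big(1+\sum_\delta\phi_\delta\lambda^\delta\Big)+\rho_2(\lambda),\qquad\lambda>0,
\]
with finitely many exponents $\delta>0$, and with $\rho_2^{(p)}(\lambda)=O(\lambda^{(1+s)/\beta-p})$ at zero for $p\le p_\nu$.

For $\lambda$ bounded away from zero, the derivatives of $\lambda\mapsto\phi_\varepsilon(\lambda a_i)$ of orders $1,\dots,p_\nu$ are at most $C|\lambda a_i|^\alpha$. By the Leibniz rule and Lemma \ref{lem1}(iii), $|\phi^{(p)}(\lambda)|\le C\lambda^{p\alpha}\omega(\lambda)$ there. As $(1+s)/\beta>p_\nu-1$, we may integrate $\rho_2$ by parts $p_\nu$ times in the inversion formula. We obtain
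\[
f(x)=\frac1{\pi(1+x^2)}+\frac1\pi\re\sum_\delta\frac{\phi_\delta\Gamma(1+\delta)}{(1+\iota x)^{1+\delta}}+O(|x|^{-p_\nu}),\qquad|x|\to\infty .
\]
Since $\nu$ is arbitrary, $f$ has an asymptotic expansion of all orders at $+\infty$ in powers $x^{-1-\gamma}$ with $\gamma>0$.

There are two possibilities. Either $f$ decays faster than every power at $+\infty$, or $f(x)=cx^{-1-\gamma_0}(1+z(x))$, where $c>0$, $\gamma_0>0$ and $z$ has an expansion in negative powers. In the second case we expand $\ln(1+z)$ or $(1+z)^q$. In both cases we obtain a finite sum, with exponents $\gamma>0$, such that
\[
\int_T^\infty H(f(x))\,dx=\sum_\gamma T^{-\gamma}(b_\gamma+b'_\gamma\ln T)+O(T^{-2/\eta}),\qquad T\to\infty .
\]
The left tail is treated in the same way.

For $T\ge n^{\eta/2}$ and large $n$ we have $|\xi_n|\le\pi\ln n\le T^{1/2}$. Replace $T$ by $T\pm\xi_n$ and apply Taylor's formula in $\xi_n/T$. Uniformly in such $T$, this gives
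\begin{equation}\label{trunc}
\int_{-T}^TH(f(x+\xi_n))\,dx=\int_\R H(f(x))\,dx+\sum_\gamma T^{-\gamma}(b_{\gamma,n}+b'_{\gamma,n}\ln T)+O(1/n),
\end{equation}
where $\gamma$ runs over a finite set of positive numbers that does not depend on $n$.

\step{2} We extrapolate. With $J=\lceil\ln\ln n\rceil$, define
\[
y_j=\int_{|x|\le2^jn^{\eta/2}}H\big(\max\{\widetilde f_n(x),0\}\big)\,dx\quad(0\le j\le2J),\qquad\widetilde H_n=\re\cE_J(y).
\]
On bounded subsets of $[0,\infty)$, the function $H$ is H\"older continuous of every order less than one. So on the event \eqref{sup}, $y_j$ differs from the left-hand side of \eqref{trunc} at $T=2^jn^{\eta/2}$ by at most $C4^Jn^{\eta/2}n^{-1/2+\eta/3}$. Along these values of $T$, the sum in \eqref{trunc} is annihilated by $\prod_\gamma(D-2^{-\gamma})^2$. For large $n$ this polynomial divides an element of $\mathcal Q_J$. By Lemma \ref{lem4},
\[
\Big|\widetilde H_n-\int_\R H(f(x))\,dx\Big|\le C(4J)^{2J}n^{-1/2+5\eta/6}\le n^{-1/2+\eta}
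\]
with probability tending to one.
\end{proof}

\end{document}
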